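# Limits of Learning with Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which learning problems can be solved through weak convexity when the architecture and the loss may be chosen freely. Richards and Rabbat bound the test risk of gradient descent by the risk of a comparator, an approximation error proportional to the weak convexity parameter, and a statistical term. The reach of such a bound depends on the sense in which weak convexity holds. If it holds almost surely, then for every architecture a support vector machine has the same classification guarantee. If it holds only with high probability, the model can be exponentially more efficient than every kernel.

Our main result is a lower bound under the weakest form of the assumption, where the input distribution is fixed and only the population risk is weakly convex. We construct a class with $n$ levels that gradient descent on a smooth model learns in polynomial time. For every model, the weak convexity bound on this class is essentially that of random guessing, unless the Lipschitz constant times the parameter radius is $2^{\Omega(n)}$. The obstruction extends to arbitrary objectives: a learner that solves a sequence of weakly convex problems to inverse polynomial accuracy needs $\Omega(n)$ of them, and this is tight.

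## 1 Introduction

Models in machine learning are usually trained by running a gradient method on a non-convex empirical risk. One way to explain why the result predicts well is to show that the risk is nearly convex, so that the stability theory for convex losses [2] still applies.

Richards and Rabbat [1] develop this approach for $L$-Lipschitz losses whose empirical Hessian is at least $-\epsilon I$. Let $\omega_0$ be the initialisation and $\omega^\star$ a population risk minimiser within distance $D$ of it. With $N$ samples, small $\epsilon$ and early stopping, their Theorem 2 gives a guarantee of the shape

$$
\mathbf E\, r(\widehat\omega)\;\le\; r(\omega^\star)+\underbrace{\epsilon\|\omega^\star-\omega_0\|^2}_{\text{Approximation Error}}+\underbrace{O\big(LD/\sqrt N\big)}_{\text{Statistical Error}} . \tag{1}
$$

They note a limitation for two layer networks with both layers trained: the approximation error can vanish only if the total weight of the network does [1, Remark 4]. They also suggest ways forward. A three layer network can have smaller $\epsilon$, and a generalised notion of weak convexity can follow the structure of the Hessian more closely. A further option is to require weak convexity only for typical samples.

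In this work we ask how far any such improvement can go. We allow every architecture, every number of parameters and every surrogate loss, and we ask which classification problems then have a non-trivial bound of the form (1). Our contributions are as follows.

- **Almost Sure Weak Convexity Is Kernel Learning.** For every model there is a feature map for which a support vector machine matches the classification guarantee in (1), with the same $L$ and $D$ (Theorem 1).
- **Convexity with High Probability Is Exponentially Stronger.** We give a model whose empirical risk is convex with high probability, and which learns a class with no useful kernel representation of sub-exponential norm (Theorem 2).
- **Lower Bound under Population Weak Convexity.** On a class with $n$ levels, every weakly convex objective has a near-minimiser that depends on only the first few levels (Theorem 3). Hence (1) is essentially trivial unless $LD=2^{\Omega(n)}$, and $\Omega(n)$ convex stages are needed (Corollaries 1 and 2). One run of gradient descent on a smooth model learns the same class in polynomial time (Theorem 4).

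Section 2 gives the setting and the comparison with kernels. Section 3 presents the lower bound. Section 4 treats gradient descent and staircase functions. All proofs are in the appendices.

### 1.1 Related Work

**Weak Convexity and Neural Networks.** The approach of [1] has been sharpened for shallow networks in [3, 4, 5]. These works obtain weak convexity from a small Hessian of the prediction function, which also makes the network close to linear [6, 7]. We assume only a lower bound on the curvature of the loss, so our models can be far from linear.

**Lower Bounds for Convex Formulations.** Two techniques are closest to our work.

The first applies when each individual loss is convex. Chornomaz, Moran and Waknine [8] relate reductions to convex optimisation to representations by half-spaces, and the limits of linear representations are studied in [9, 10, 11]. Theorem 1 is a quantitative, agnostic and weakly convex form of this separating hyperplane idea. Theorem 2 shows that the idea fails when only the risk is convex.

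The second technique is due to Feldman, Guzmán and Vempala [12]. Convex problems can be solved with statistical queries, so hardness for statistical queries excludes convex formulations. This says nothing about our class, which is easy for statistical queries. Convex problems can also need polynomially many rounds of queries [13, 14], so the depth of our class does not by itself exclude them. To our knowledge, Theorem 3 gives the first exponential lower bound against convex population risks, under a fixed input distribution, for a class that statistical queries learn efficiently.

**Learning Beyond Kernels.** Parities accompanied by hints separate gradient descent from kernels in [15, 16], and [17] gives a distribution-free separation. Theorem 2 borrows the use of hints and adds convexity. Our hard class iterates the masked parity construction of [18], with hints of varying strength. The use of Bessel's inequality to hide a parity from a gradient comes from [19, 20]. Gradient descent can simulate statistical query algorithms in general [21]. For completeness, Theorem 4 gives a direct smooth construction, with gates in the style of [22].

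**Notation.** We write $[n]=\{1,\dots,n\}$. For vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. For functions of the input, $\langle u,v\rangle=\mathbf E_x[u(x)v(x)]$ and $\|u\|^2=\langle u,u\rangle$. For $c,z\in\{\pm1\}^n$, let $\chi_c(z)=\prod_{l:\,c_l=-1}z_l$. Gradients are taken in the parameters, and $\operatorname{conv}$ denotes the convex hull.

## 2 Setup and Comparison with Kernels

Section 2.1 defines the quantity that a weak convexity analysis certifies. Sections 2.2 and 2.3 compare it with kernel methods under two versions of the assumption.

### 2.1 Models, Weak Convexity and Certified Risk

Inputs $x$ are drawn from a distribution on a finite set, and labels are $y\in\{\pm1\}$. A *model* consists of a loss $\ell(\omega,(x,y))$, a compact convex set $\mathcal W\subset\mathbb R^p$, and an initialisation $\omega_0\in\mathcal W$ with $\|\omega-\omega_0\|\le D$ on $\mathcal W$. The dimension $p$ is unrestricted. Since $y$ takes two values, we can write

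$$\ell(\omega,(x,y))=s(\omega,x)-y\,\varphi(\omega,x).$$

**Assumption A (Lipschitz Loss).** For every $(x,y)$, the loss is continuously differentiable near $\mathcal W$, and $\|\nabla\ell\|\le L$ on $\mathcal W$.

**Assumption B (Surrogate Loss).** $\ell\ge0$ and $s\ge1$.

Assumption B holds for $\ell=g(yf(x,\omega))$ with any prediction function $f$ and any convex $g\ge0$ with $g(0)=1$. A *logistic model* has $g(t)=\log_2(1+e^{-t})$. Under Assumption B, the risk bounds the misclassification probability of the sign of $\varphi$. A risk of $1$ is trivial, since $f=0$ attains it.

When the labels have conditional mean $u(x)$, define

$$
r_u(\omega)=\mathbf E_x[s(\omega,x)-u(x)\varphi(\omega,x)],\qquad F_u(\omega)=r_u(\omega)+\frac\epsilon2\|\omega-\omega_0\|^2,\qquad V(u)=\min_{\mathcal W}F_u .
$$

For a $\pm1$-valued target $h$, the function $r_h$ is the population risk. We call $V(h)$ the *certified risk*. For $\omega^\star\in\mathcal W$, the right side of (1) is at least $V(h)$, even if its approximation error is halved.

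We call a function $r$ *$(\epsilon,\gamma)$-weakly convex*, where $\epsilon,\gamma\ge0$, if $F=r+\frac\epsilon2\|\cdot-\omega_0\|^2$ satisfies

$$F(\omega')\ge F(\omega)+\langle\nabla F(\omega),\omega'-\omega\rangle-\gamma\qquad\text{for all }\omega,\omega'\in\mathcal W. \tag{2}$$

Ordinary weak convexity is the case $\gamma=0$. The generalised condition $v^\top\nabla^2r\,v\ge-G(v)$ of [1, Appendix A] gives (2) with $\epsilon=0$ and $\gamma=\frac12\sup_{\mathcal W-\mathcal W}G$.

**Assumption C (Almost Sure Weak Convexity).** Every $\ell(\cdot,(x,y))$ is $(\epsilon,\gamma)$-weakly convex.

**Assumption D (Population Weak Convexity).** For every target $h$ in a class $\mathcal H$, the risk $r_h$ is $(\epsilon,\gamma)$-weakly convex.

In [1] the empirical risk is weakly convex for every sample. A sample may consist of copies of one point, so this is Assumption C for the points that can occur. Assumption D is much weaker. For example, if a $\beta$-smooth empirical risk is $\epsilon$-weakly convex with probability $1-\pi$, then the population risk is $(\epsilon+\pi\beta)$-weakly convex.

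### 2.2 Kernel Bound under Almost Sure Weak Convexity

For each input $x$, let $\bar\omega_x$ minimise $s(\cdot,x)+\frac\epsilon2\|\cdot-\omega_0\|^2$ over $\mathcal W$. Define the affine model

$$\varphi^{\rm lin}(\omega,x)=\varphi(\bar\omega_x,x)+\langle\nabla\varphi(\bar\omega_x,x),\omega-\bar\omega_x\rangle .$$

Its features have norm at most $L$ and do not depend on the data distribution.

**Theorem 1 (Kernel Bound).** *Under Assumptions A, B and C, for all $\omega\in\mathcal W$ and all $(x,y)$,*

$$\big(1-y\,\varphi^{\rm lin}(\omega,x)\big)_+\le \ell(\omega,(x,y))+\frac\epsilon2\|\omega-\omega_0\|^2+\gamma .$$

*Consequently, for every input distribution and every $u$, one pass of projected stochastic subgradient descent on this hinge loss gives expected misclassification probability at most $V(u)+\gamma+LD/\sqrt N$.*

Thus no change of architecture makes (1) a better classification guarantee than that of a kernel method. For a logistic model with $f(\cdot,\omega_0)=0$ we may take $\bar\omega_x=\omega_0$, which gives the neural tangent kernel. In general the model is linearised at a different point for each input.

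### 2.3 Convexity with High Probability

Let $\{h_b:b\in\{\pm1\}^n\}$ be any family of targets on inputs $z$. For an integer $K$, add *hint inputs* $(l,t)$ with $l\in[n]$ and $t\in\{i/K:i\in\mathbb Z,\ |i|\le2K\}$, labelled by $h_b(l,t)=b_l$. The hint inputs are equally likely and have total probability $1/n$.

We call a model *regular* if the first three derivatives of its loss are bounded by $\operatorname{poly}(n)$ on all of $\mathbb R^p$. This is the regularity assumption of [1] with polynomial constants. We write $\beta$ for the bound on the Hessian.

**Theorem 2 (Convexity Beyond Kernels).** *There is an integer $C$ such that, for $n\ge C$ and $K=Cn^4$, some regular logistic model with $n$ parameters has the following properties for every $b$.*

1. *The risk $r_{h_b}$ is convex on $\mathbb R^n$, and $r_{h_b}(3b)\le2e^{-n}$.*
2. *With probability at least $1-5nK\exp(-N/(40n^2K))$, the empirical risk is convex on $\mathbb R^n$, and gradient descent from $0$ with step size $1/\beta$ classifies every input correctly after $\operatorname{poly}(n)$ iterations.*

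*If $h_b(z)=b_n\chi_{(b_1,\dots,b_{n-1})}(z)$ with $z$ uniform on $\{\pm1\}^{n-1}$, then every model satisfying Assumptions A, B and C has, for uniform $b$,*

$$\mathbf E_b V(h_b)+\gamma\ge1-\frac1n-LD\,2^{-(n-1)/2}.$$

Allowing convexity to fail on an exponentially unlikely set of samples can therefore reduce $LD$ from exponential to polynomial. One might hope that this relaxed assumption covers everything that gradient descent can learn. The next section shows that it does not.

## 3 Lower Bound under Population Weak Convexity

Section 3.1 defines the hard class, Section 3.2 states the lower bound and its consequences, and Section 3.3 outlines the proof.

### 3.1 Chained Parities

Let $n\ge5$, $q=2n+1$ and $\tau=1/q$. The input $x=(j,l,z,w,m)$ is uniform on

$$[n]\times[n]\times\{\pm1\}^n\times\mathbb Z_q^{\,n+1}\times[n].$$

We call $j$ the *level* of the input. The coordinate $m$ does not affect the label and is used only in Theorem 4. For $c\in\{\pm1\}^n$, let $\pi_c(w)=w_0+\sum_{l:\,c_l=-1}w_l\in\mathbb Z_q$.

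A target is specified by *blocks* $b_1,\dots,b_n\in\{\pm1\}^n$ and functions $\nu_1,\dots,\nu_n:\mathbb Z_q\to\{\pm1\}$ with positive sums. With $b_0=(1,\dots,1)$, its label is

$$h(x)=b_{j,l}\;\chi_{b_{j-1}}(z)\;\nu_j\big(\pi_{b_n}(w)\big). \tag{3}$$

Let $\mathcal H_n$ be the class of these targets.

A learner that knows $b_{j-1}$ can remove the parity at level $j$. It then sees the bits of $b_j$ through what looks like label noise. The strength of this hint is the mean of $\nu_j$, which lies in $[\tau,1]$. Once the last block is known, the noise can be predicted exactly.

For the lower bound we draw $h$ at random. The blocks are independent and uniform. All $\nu_j$ equal one function $\nu$, drawn independently and uniformly among those with sum $1$. Let $U_j=\mathbf E[h\mid b_1,\dots,b_j]$.

### 3.2 Weakly Convex Objectives See Few Levels

The main theorem does not need Assumption B, so the objective need not be related to classification.

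**Theorem 3 (Lower Bound).** *Let Assumptions A and D hold for $\mathcal H_n$, and let $0\le i\le J\le n$. Let $\omega^{(J)}$ minimise $F_{U_J}$ over $\mathcal W$, so that it depends on $h$ only through $b_1,\dots,b_J$. Then, for every value of $b_1,\dots,b_i$,*

$$
\mathbf E\big[F_h(\omega^{(J)})-V(h)\,\big|\,b_1,\dots,b_i\big]\le3\gamma+LD\Big((5\tau)^{J-i}+(5\tau)^{n-J}+3\cdot2^{-n/5}\Big).
$$

Since $5\tau\le3/n$, a convex problem with polynomial $LD$ is solved to any fixed inverse polynomial accuracy by a point that depends on only a constant number of blocks. The bound involves neither the dimension nor the smoothness of the model. A point that ignores most blocks cannot predict well, which gives the first consequence.

**Corollary 1 (Certified Risk).** *Under Assumptions A, B and D for $\mathcal H_n$,*

$$\mathbf E\,V(h)\ge1-\tau-3\gamma-5LD\,2^{-n/5}.$$

In particular, take $\gamma=0$ and $LD=2^{o(n)}$. Any model that fits every target with risk $o(1)$ must have $\epsilon D^2\ge2-o(1)$. The approximation error in (1) then exceeds the risk of the zero predictor.

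One could instead try to use (1) several times, for example to learn features first and a classifier afterwards. A *staged learner* sees the data only through a solver. In each stage it submits a tolerance $\delta$ and a model satisfying Assumptions A and D with $\gamma=0$. The solver returns some $\omega\in\mathcal W$ with $r_h(\omega)\le V(h)+\delta$. Each model may depend on earlier answers, and the final classifier may be any function of the answers.

**Corollary 2 (Number of Convex Stages).** *Fix an integer $c\ge1$. Suppose a staged learner uses at most $n/(2c+4)$ stages, each with $LD/\delta\le n^c$. Then there is a valid solver under which its expected misclassification probability is at least $\frac12-O_c(1/n)$. Conversely, $n+1$ stages with $c=5$ learn $\mathcal H_n$ exactly under every valid solver.*

**Remark 1 (Scope).** The lower bound needs (2) throughout a convex set containing the comparators. It does not cover assumptions made only along the trajectory, such as the pointwise weak convexity in [1, Theorem 1]. For the same reason, it covers the generalised condition of [1] only through the supremum of $G$.

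### 3.3 Proof Sketch of Theorem 3

The function $F_u$ is affine in $u$. Hence $V$ is concave, and weak convexity for the targets extends to all their mixtures. The proof uses this in two recursions, which run in opposite directions.

The first concerns the *value of a hint*, which is the average decrease in $V$ when a strong hint is added at level $j$. A weak hint about $b_j$ is an average of slightly stronger hints about noisy copies of $b_j$. A noisy copy does not identify the parity that masks the next level. Concavity then bounds the value of a strong hint at level $j+1$ by the value of a weak hint at level $j$. So the value shrinks by a factor $O(\tau)$ at each level.

This still allows a large gain at the end of the chain. To exclude it, we follow the conditional mean of the minimiser of $F_h$ as the blocks are revealed. At the mean given $j-1$ blocks, the gradient sees almost nothing beyond level $j$. Convexity forces the weak hint at that level to account for the whole remaining suboptimality. Applying convexity again, with the hint reversed and strengthened, shows that the suboptimality must then grow by a factor $\Omega(1/\tau)$. It is at most $LD$ at level $n$, so it was already very small at level $J$.

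## 4 Hierarchical Targets

Section 4.1 shows that chained parities are easy for gradient descent. Section 4.2 gives a related obstruction for a standard regression class.

### 4.1 Gradient Descent Learns Chained Parities

**Theorem 4 (Gradient Descent).** *There is a regular logistic model with $O(n^3)$ parameters such that the following holds for every $h\in\mathcal H_n$ and every step size $\eta>0$. With probability at least $1-4n^2q\exp(-N/(12n^3q^3))$, full batch gradient descent from $0$ has test risk at most $3/n$ after $\operatorname{poly}(n)(1+1/\eta)$ iterations.*

The model is explicit and can be evaluated in polynomial time. On the same class, gradient descent therefore reaches risk $O(1/n)$, while every weakly convex model with polynomial $LD$ has certified risk at least $1-O(1/n)$ for some target.

### 4.2 Staircase Functions

Let $x$ be uniform on $\{\pm1\}^d$, and let $k\le d/2$ be a multiple of $4$. A *signed staircase* is a function

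$$h(x)=k^{-1/2}\sum_{j=1}^k\sigma_j\,x_{i_1}\cdots x_{i_j}$$

with distinct indices and signs $\sigma_j\in\{\pm1\}$. Layerwise training of a deep network learns such functions in polynomial time [23].

**Proposition 1 (Staircases).** *Suppose $f(x,\cdot)$ is continuously differentiable with $\|\nabla f\|\le L$ on $\mathcal W$. Suppose that, for every signed staircase $h$, the risk $\|f(\cdot,\omega)-h\|^2$ is $(\epsilon,0)$-weakly convex with certified risk at most $1/16$. Then $LD\ge\frac3{32}\binom d{k/4}^{1/2}$.*

The proof is short because a good fit in squared loss remains useful when the low degree terms are erased. For the logistic loss, a model can place a very large weight on a few hints, as in Theorem 2. This is why Theorem 3 needs a different argument.

## 5 Conclusion

We have separated three levels of learning power by exponential gaps. Almost sure weak convexity gives the classification guarantees of kernel methods. Weak convexity of the population risk gives more, and gradient descent on smooth models learns more still. A general account of gradient descent therefore cannot come from weak convexity of the risk, whatever the architecture.

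The models in Theorems 2 and 4 are built for the purpose, and we make no claim that standard networks learn these classes. It also remains open to characterise the classes that admit a convex population risk with polynomial $LD$.

## A Proofs of the Comparisons with Kernels

### A.1 Proof of Theorem 1

Fix $x$ and let $\tilde s=s(\cdot,x)+\frac\epsilon2\|\cdot-\omega_0\|^2$. Assumption B gives $\tilde s(\bar\omega_x)\ge1$. Optimality of $\bar\omega_x$ gives $\langle\nabla\tilde s(\bar\omega_x),\omega-\bar\omega_x\rangle\ge0$ on $\mathcal W$. Applying (2) at $\bar\omega_x$ yields

$$
\tilde s(\omega)-y\varphi(\omega,x)+\gamma\ge\tilde s(\bar\omega_x)+\langle\nabla\tilde s(\bar\omega_x),\omega-\bar\omega_x\rangle-y\varphi^{\rm lin}(\omega,x)\ge1-y\varphi^{\rm lin}(\omega,x).
$$

The left side is non-negative, which proves the first claim.

The hinge loss of $\varphi^{\rm lin}$ is convex and $L$-Lipschitz, and its minimal risk on $\mathcal W$ is at most $V(u)+\gamma$. For any convex $L$-Lipschitz loss, the averaged iterate of projected stochastic subgradient descent from $\omega_0$, with step size $D/(L\sqrt N)$, has expected excess risk at most $LD/\sqrt N$ [24, Chapter 14]. The hinge loss bounds the classification error, so the second claim follows. ∎

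### A.2 Proof of Theorem 2

**The model.** Let $\operatorname{sat}$ be smooth, odd and non-decreasing, with $\operatorname{sat}(t)=1$ for $t\ge1$. Let $M_z$ be the multilinear extension of $b\mapsto h_b(z)$. On $[-1,1]^n$, the function $M_z$ and all its partial derivatives are bounded by $1$. Set

$$f((l,t),\omega)=K(\omega_l-t),\qquad f(z,\omega)=n\,M_z(\operatorname{sat}(\omega_1),\dots,\operatorname{sat}(\omega_n)).$$

This model is regular. At $\omega=3b$ every input has margin at least $n$, and hence loss at most $2e^{-n}$.

**Convexity.** Each hint input has probability $\pi\ge1/(5n^2K)$. By the Chernoff bound, all hint inputs have empirical frequency at least $\pi/2$ with the stated probability. Assume this event holds.

Fix $\omega$, and let $P$ project onto the coordinates with $|\omega_l|<1$. The matrix $\nabla^2f(z,\omega)$ has entries of size $O(n)$ and vanishes outside these rows and columns. Since $g''\ge0$ and $g'$ is bounded, the loss at any input $z$ has Hessian at least $-C_1n^2P$, for an absolute constant $C_1$.

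Every hint loss is convex. If $|\omega_l|<1$, some $t$ satisfies $K|\omega_l-t|\le1$. Since $g''\ge1/4$ on $[-1,1]$, the hints contribute at least

$$\frac\pi2\cdot\frac{K^2}4\,P\succeq\frac K{40n^2}\,P$$

to the empirical Hessian. So the empirical risk $R$ is convex when $C\ge40C_1$. The same calculation applies to the population risk.

**Gradient descent.** Convexity and smoothness give

$$R(\omega_{T+1})\le R(3b)+\frac\beta2\big(\|\omega_T-3b\|^2-\|\omega_{T+1}-3b\|^2\big).$$

The values $R(\omega_T)$ are non-increasing, so summing gives $R(\omega_T)\le2e^{-n}+9n\beta/(2T)$. For $C$ large and $T=\operatorname{poly}(n)$, this is below $\pi/2$. Every hint input then has loss below $1$ and is classified correctly. Taking $t=2b_l$ gives $b_l(\omega_T)_l>2$ for all $l$. Therefore $f(z,\omega_T)=n\,h_b(z)$.

**The lower bound.** Write $\varphi^{\rm lin}(\omega,z)=a(z)+\langle\phi(z),\omega-\omega_0\rangle$, where $\|\phi\|\le L$. Applying Theorem 1 and discarding the hint inputs gives

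$$V(h_b)+\gamma\ge\Big(1-\frac1n\Big)\Big(1-\mathbf E_z[h_ba]-D\,\|\mathbf E_z[h_b\phi]\|\Big).$$

The term $\mathbf E_z[h_ba]$ averages to zero over $b_n$. Bessel's inequality gives $\mathbf E_b\|\mathbf E_z[h_b\phi]\|^2\le2^{-(n-1)}L^2$, and the claim follows. ∎

## B Proof of the Lower Bound

Section B.1 proves two preliminary lemmas. Section B.2 establishes the two recursions and Theorem 3. Section B.3 derives the corollaries.

### B.1 Tangents and Hidden Perturbations

For a base point $\bar\omega\in\mathcal W$, define the tangent

$$T_u(\omega)=F_u(\bar\omega)+\langle\nabla F_u(\bar\omega),\omega-\bar\omega\rangle .$$

It is affine in $u$ and affine in $\omega$. Averaging Assumption D over targets gives

$$T_u\le F_u+\gamma\quad\text{on }\mathcal W,\qquad\text{for all }u\in\operatorname{conv}\mathcal H_n. \tag{4}$$

The function $V$ is a minimum of affine functions of $u$, so it is concave.

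Call a random function $\xi$ *$\lambda$-hidden* if $\mathbf E\xi=0$ and $\mathbf E\langle\xi,\psi\rangle^2\le\lambda^2\|\psi\|^2$ for every fixed function $\psi$.

**Lemma 1.** *Let $u$ and $\xi$ be random functions, with $\xi$ $\lambda$-hidden and $u+\xi\in\operatorname{conv}\mathcal H_n$. Let $\omega$ minimise $F_{u+\xi}$, and take tangents at $\bar\omega=\mathbf E\omega$. Then*

$$\mathbf E\,T_u(\omega)\le\mathbf E\,V(u+\xi)+\gamma+\lambda LD .$$

*If $u$ is deterministic, the left side is at least $V(u)$.*

*Proof.* Let $G=\mathbf E_x[\xi(x)\nabla\varphi(\bar\omega,x)]$. Then

$$T_u(\omega)=T_{u+\xi}(\omega)+\langle\xi,\varphi(\bar\omega,\cdot)\rangle+\langle G,\omega-\bar\omega\rangle .$$

The first term is at most $V(u+\xi)+\gamma$ by (4), and the second has mean zero. Applying the definition of hidden to each coordinate of $\nabla\varphi$ gives $\mathbf E\|G\|^2\le\lambda^2L^2$. Also $\mathbf E\|\omega-\bar\omega\|^2\le\mathbf E\|\omega-\omega_0\|^2\le D^2$. By Cauchy–Schwarz, the third term has mean at most $\lambda LD$.

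If $u$ is deterministic, then $\mathbf E\,T_u(\omega)=F_u(\bar\omega)\ge V(u)$. ∎

From now on $\lambda=2^{-n/5}$, and $\mathcal F_j$ is the $\sigma$-algebra generated by $b_1,\dots,b_j$. For $t\in\mathbb R^n$, let $e_j(t)$ be the function equal to $t_l\,\chi_{b_{j-1}}(z)$ on inputs of level $j$, and to zero elsewhere.

**Lemma 2.** *For $1\le j\le n$:*

*(a) $U_0=0$ and $U_j=U_{j-1}+e_j(\tau b_j)$. In particular, $|U_j|\le\tau$.*

*(b) $U_{j-1}+e_j(t)\in\operatorname{conv}\mathcal H_n$ for every $t\in[-1,1]^n$.*

*(c) Conditionally on $\mathcal F_{j-1}$, the function $h-U_j$ is $\lambda$-hidden.*

*Proof.* (a) Each value of $\nu$ has mean $\tau$, so $U_n=\sum_ke_k(\tau b_k)$. The $k$th term has mean zero given $\mathcal F_{k-1}$.

(b) Fix $b_1,\dots,b_{j-1}$ and make the following choices independently. Use the random $\nu$ at levels below $j$, and the constant function $1$ at the other levels. Draw $b_j$ with mean $t$, and draw the later blocks uniformly. The mean of (3) is then $U_{j-1}+e_j(t)$.

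(c) We have

$$h-U_j=\sum_{k>j}e_k(\tau b_k)+(h-U_n).$$

These terms are martingale differences, so their inner products with a fixed $\psi$ are centred and uncorrelated given $\mathcal F_{j-1}$.

For $k>j$, the block $b_{k-1}$ is uniform given $\mathcal F_{j-1}$ and $b_k$. Its $2^n$ values give orthogonal functions $e_k(\tau b_k)$ of norm at most $1$. By Bessel's inequality, the $k$th term contributes at most $2^{-n}\|\psi\,\mathbf 1_{\text{level }k}\|^2$. These contributions sum to at most $2^{-n}\|\psi\|^2$.

For $c\ne c'$, the difference $\pi_c(w)-\pi_{c'}(w)$ is uniform and does not involve $w_0$. So $\pi_c(w)$ and $\pi_{c'}(w)$ are independent and uniform. Now $h-U_n$ equals $\nu(\pi_{b_n}(w))-\tau$ times a sign that does not depend on $w$. With $\nu$ and $b_1,\dots,b_{n-1}$ fixed, the $2^n$ values of $b_n$ therefore give orthogonal functions of norm at most $1$. This term also contributes at most $2^{-n}\|\psi\|^2$.

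The total is at most $2^{1-n}\|\psi\|^2\le\lambda^2\|\psi\|^2$. ∎

### B.2 Proof of Theorem 3

Fix $b_1,\dots,b_i$. All expectations in this section are conditional on these blocks. Put $\zeta=\gamma+\lambda LD$, and recall that $\tau\le1/11$.

**The value of a hint.** For $i<j\le n$ and $\alpha\in[0,1]$, define

$$\Delta_j(\alpha)=\mathbf E\big[V(U_{j-1})-V(U_{j-1}+e_j(\alpha b_j))\big],\qquad \Delta_j=\Delta_j(1/2).$$

Since $V$ is concave, $\Delta_j(\cdot)$ is convex and non-negative, and it vanishes at $0$. Hence

$$\Delta_j(2\tau)\le4\tau\Delta_j. \tag{5}$$

**Lemma 3.** *For $i<j\le n$, we have $\Delta_j\le(4\tau)^{j-i-1}LD+2\zeta$.*

*Proof.* The function $e_{i+1}(b_{i+1}/2)$ is $1$-hidden. Lemmas 1 and 2(b) give $\Delta_{i+1}\le LD+\gamma$. Since $4\tau\le1/2$, it is enough to prove that $\Delta_{j+1}\le4\tau\Delta_j+\zeta$ for $i<j<n$.

Obtain $b'$ from $b_j$ by flipping each coordinate independently with probability $1/4$. Set

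$$u=U_{j-1}+e_j(2\tau b'),\qquad \xi=e_{j+1}(b_{j+1}/2).$$

The parity in $\xi$ is still indexed by $b_j$. Given all the blocks, $u$ has mean $U_j$. Concavity therefore gives

$$\mathbf E\,V(U_j+\xi)\ge\mathbf E\,V(u+\xi). \tag{6}$$

We apply Lemma 1 conditionally on $\mathcal F_{j-1}$ and $b'$, which makes $u$ deterministic. There are two conditions to check.

First,

$$u+\xi=\tfrac12\big[U_j+e_{j+1}(b_{j+1})\big]+\tfrac12\big[U_{j-1}+e_j(4\tau b'-\tau b_j)\big].$$

Both brackets lie in $\operatorname{conv}\mathcal H_n$ by Lemma 2(b), because $5\tau\le1$.

Second, $\xi$ has mean zero, and each value of $b_j$ has conditional probability at most $(3/4)^n\le\lambda^2$. For fixed $b_{j+1}$, different values of $b_j$ give orthogonal functions $\xi$ of norm at most $1$. By Bessel's inequality, $\xi$ is $\lambda$-hidden.

Lemma 1 now gives $\mathbf E\,V(u+\xi)\ge\mathbf E\,V(u)-\zeta$. The vector $b'$ is uniform given $\mathcal F_{j-1}$, so $\mathbf E\,V(u)=\mathbf E\,V(U_{j-1})-\Delta_j(2\tau)$. Concavity also gives $\mathbf E\,V(U_j)\le\mathbf E\,V(U_{j-1})$. Combining these facts with (5) and (6),

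$$\Delta_{j+1}=\mathbf E\,V(U_j)-\mathbf E\,V(U_j+\xi)\le\Delta_j(2\tau)+\zeta\le4\tau\Delta_j+\zeta.\qquad∎$$

**The conditional mean of the minimiser.** Let $\omega_h$ minimise $F_h$ over $\mathcal W$. For $i\le j\le n$, define

$$\bar V=\mathbf E\,V(h),\qquad\bar\omega_j=\mathbf E[\omega_h\mid\mathcal F_j],\qquad E_j=\mathbf E\,F_{U_j}(\bar\omega_j)-\bar V .$$

Concavity gives $\mathbf E\,V(U_j)\ge\bar V$, so $E_j\ge0$.

**Lemma 4.** *We have $E_n\le LD$. For $i<j\le n$,*

$$E_{j-1}\le\zeta+5\tau E_j+\tfrac52\tau\Delta_j .$$

*Proof.* Since $\bar\omega_n$ is $\mathcal F_n$-measurable, $E_n=\mathbf E[F_h(\bar\omega_n)-F_h(\omega_h)]$. The quadratic part of $F_h$ contributes at most $0$, by Jensen's inequality. The risk contributes at most $L\,\mathbf E\|\bar\omega_n-\omega_h\|\le LD$.

For the recursion, put $\theta=2\tau$ and $U^\pm=U_{j-1}\pm e_j(b_j/2)$. Then

$$(1+\theta)U_{j-1}=U_j+\theta U^-,\qquad 2U_j=(1+\theta)U^++(1-\theta)U^-. \tag{7}$$

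Take tangents at $\bar\omega_{j-1}$. Apply Lemma 1 conditionally on $\mathcal F_{j-1}$, with $u=U_j$ and $\xi=h-U_j$, as Lemma 2(c) permits. The affine map $T_{U_j}$ is $\mathcal F_j$-measurable, so

$$\mathbf E\,T_{U_j}(\bar\omega_j)=\mathbf E\,T_{U_j}(\omega_h)\le\bar V+\zeta .$$

By (4) and Lemma 2(b), $T_{U^-}(\bar\omega_j)\le F_{U^-}(\bar\omega_j)+\gamma$. Since $\bar\omega_j$ has conditional mean $\bar\omega_{j-1}$, we also have $\mathbf E\,T_{U_{j-1}}(\bar\omega_j)=\bar V+E_{j-1}$.

Write $B=\mathbf E\,F_{U^-}(\bar\omega_j)-\bar V$. The first identity in (7), applied to the tangents, gives

$$(1+\theta)E_{j-1}\le\zeta+\theta\gamma+\theta B. \tag{8}$$

To bound $B$, note that

$$\mathbf E\,F_{U^+}(\bar\omega_j)\ge\mathbf E\,V(U^+)=\mathbf E\,V(U_{j-1})-\Delta_j\ge\bar V-\Delta_j .$$

The second identity in (7), applied to $F$ at $\bar\omega_j$, then gives $(1-\theta)B\le2E_j+(1+\theta)\Delta_j$. Substituting into (8) and using $\gamma\le\zeta$,

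$$E_{j-1}\le\zeta+\frac{2\theta}{1-\theta^2}E_j+\frac\theta{1-\theta}\Delta_j .$$

Since $\theta\le1/5$, the two coefficients are at most $5\tau$ and $\frac52\tau$. ∎

**Combining the recursions.** Let $\kappa=5\tau\le1/2$. For $J<j\le n$, Lemmas 3 and 4 give

$$E_{j-1}\le\kappa E_j+\tfrac32\zeta+\tfrac12\kappa^{J-i}LD .$$

Iterating down from $E_n\le LD$ yields

$$E_J\le\kappa^{n-J}LD+3\zeta+\kappa^{J-i}LD .$$

Finally, $\omega^{(J)}$ is $\mathcal F_J$-measurable and minimises $F_{U_J}$. Therefore

$$\mathbf E\,F_h(\omega^{(J)})=\mathbf E\,F_{U_J}(\omega^{(J)})\le\bar V+E_J,$$

which proves Theorem 3. ∎

### B.3 Proof of Corollaries 1 and 2

**Corollary 1.** Take $i=0$ and $J=\lfloor n/2\rfloor$. Both powers of $5\tau$ are then at most $2^{-n/5}$, so

$$\mathbf E\,V(h)\ge\mathbf E\,V(U_J)-3\gamma-5LD\,2^{-n/5}.$$

Assumption B gives $|\varphi|\le s$ and $s\ge1$. Since $|U_J|\le\tau$, we have $s-U_J\varphi\ge1-\tau$, and hence $V(U_J)\ge1-\tau$. ∎

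**Corollary 2.** Condition on any internal randomness of the learner. Consider first the run in which stage $k$ is always answered by the point $\omega^{(J)}$ of the submitted model, with $J=k(c+2)\le n/2$. In this run, the model at stage $k$ depends only on the first $i=(k-1)(c+2)$ blocks. Theorem 3 holds for each value of these blocks separately, so it applies.

We have $r_h\le F_h$ and $F_h\ge V(h)$. By Markov's inequality, the answer at a given stage is invalid with probability at most

$$n^c\Big(2(3/n)^{c+2}+3\cdot2^{-n/5}\Big)=O_c(n^{-2}).$$

The final classifier $\widehat h$ of this run is $\mathcal F_n$-measurable. Its expected error is therefore $\frac12(1-\mathbf E\langle\widehat h,U_n\rangle)\ge\frac12(1-\tau)$.

Now let the solver give this answer when it is valid, and a minimiser of $F_h$ otherwise. This solver is always valid. The two runs agree with probability $1-O_c(1/n)$, which proves the lower bound.

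For the converse, use at stage $j\le n$ the linear loss $-y\,\mathbf 1_{\text{level }j}\,\chi_{b_{j-1}}(z)\,\omega_l$ on $[-1,1]^n$. Its risk is $-\tau_jn^{-2}\langle b_j,\omega\rangle$, where $\tau_j\ge\tau$ is the mean of $\nu_j$. With tolerance $\tau/(2n^2)$, the signs of the answer equal $b_j$.

In the last stage use $-y\,b_{j,l}\,\chi_{b_{j-1}}(z)\,\omega_{j,\pi_{b_n}(w)}$ on $[-1,1]^{n\times q}$, with tolerance $1/(2nq)$. The signs of the answer give every $\nu_j$. All stages have $L=1$ and $LD/\delta\le n^5$. ∎

## C Proofs for Hierarchical Targets

### C.1 Proof of Theorem 4

**The model.** The parameters are $A\in\mathbb R^{n\times n}$ and $v\in\mathbb R^{n\times n\times q}$. We use two smooth functions.

- The gate $\vartheta$ is even and non-decreasing on $[0,\infty)$. It equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$.
- The clip $\varsigma$ is odd and non-decreasing, with $|\varsigma|\le3$. It is the identity on $[-2,2]$, and its derivative has compact support.

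Let $\widehat b_0=b_0$, and let $\widehat b_j$ be the sign vector of row $j$ of $A$. Put $\Theta_j=\prod_{k\le j}\prod_l\vartheta(A_{kl})$, with $\Theta_0=1$. Define

$$
f(x,\omega)=\chi_{\widehat b_{j-1}}(z)\times\begin{cases}\frac\tau{12}\,\Theta_{j-1}\,\varsigma(A_{jl})&\text{if }m=1,\\[3pt](\log n)\,\Theta_n\,\varsigma\big(v_{j,l,\pi_{\widehat b_n}(w)}\big)&\text{if }m\ne1.\end{cases}
$$

The gates vanish near any point where a sign used in this formula changes. So $f$ is smooth, and its partial derivatives of order at most three are $O(\log n)$. The model is therefore regular.

**The sample.** Group the inputs by $j$, $l$, the value $c=\pi_{b_n}(w)$, and whether $m=1$. There are $2n^2q$ groups, each of probability at least $1/(n^3q)$. By the Chernoff bound, with the stated probability every empirical frequency is within a factor $1\pm\tau/2$ of its mean. Assume this event holds.

Let $p^\pm_{jl}$ be the empirical frequency of inputs with indices $(j,l)$, $m=1$ and $\nu_j(c)=\pm1$. Let $p_{jlc}$ be the frequency of the group $(j,l,c)$ with $m\ne1$. Then

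$$p^+_{jl}-p^-_{jl}\ge\frac\tau{2n^3},\qquad p^+_{jl}+p^-_{jl}\le\frac2{n^3},\qquad p_{jlc}\ge\frac\tau{2n^2}.$$

**Monotonicity.** Use the signed coordinates $\tilde A_{jl}=b_{j,l}A_{jl}$ and $\tilde v_{jlc}=b_{j,l}\nu_j(c)v_{jlc}$. Near the orthant where these are non-negative, a non-zero gate implies that the signs it covers are correct. There the empirical risk equals

$$R=\sum_{j,l}\big[p^+_{jl}\,g(M_{jl})+p^-_{jl}\,g(-M_{jl})\big]+\sum_{j,l,c}p_{jlc}\,g(M_{jlc}),$$

where $M_{jl}=\frac\tau{12}\Theta_{j-1}\varsigma(\tilde A_{jl})$ and $M_{jlc}=(\log n)\Theta_n\varsigma(\tilde v_{jlc})$.

On the orthant, $0\le M_{jl}\le\tau/4$. The logistic sigmoid is $\frac14$-Lipschitz, so

$$-(\log 2)\frac{\partial R}{\partial M_{jl}}\ge\frac{p^+_{jl}-p^-_{jl}}2-\frac{M_{jl}}4\,(p^+_{jl}+p^-_{jl})\ge\frac\tau{8n^3}.$$

The risk $R$ also decreases in each $M_{jlc}$. Every $M_{jl}$ and $M_{jlc}$ is non-decreasing in every signed coordinate on the orthant. Gradient descent from $0$ therefore stays in the orthant and never decreases a signed coordinate.

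**Progress.** Call $\tilde A_{jl}$ finished once it reaches $2$, and $\tilde v_{jlc}$ finished once it reaches $1$.

If some $\tilde A_{jl}$ is unfinished, choose one with the smallest $j$. Then $\Theta_{j-1}=1$, so $-\partial R/\partial\tilde A_{jl}\ge\tau^2/(96n^3)$.

Otherwise $\Theta_n=1$. Since $|g'(t)|\ge1/(2n)$ for $t\le\log n$, every unfinished $\tilde v_{jlc}$ has $-\partial R/\partial\tilde v_{jlc}\ge\tau/(4n^3)$.

Thus each iteration increases some unfinished coordinate by at least $\eta\tau^2/(96n^3)$. All coordinates finish within $n^2(q+1)\big(1+192n^3/(\eta\tau^2)\big)$ iterations. From then on, inputs with $m\ne1$ have margin at least $\log n$, and inputs with $m=1$ have margin at least $-\tau/4$. The test risk is at most

$$g(\log n)+\frac{g(-\tau/4)}n\le\frac3n.\qquad∎$$

### C.2 Proof of Proposition 1

Draw the indices and signs of $h$ uniformly. Let $u$ be the part of $h$ of degree above $k/4$, so that $\|u\|^2=3/4$ and $\|h-u\|=1/2$. Write $f_\omega=f(\cdot,\omega)$ and

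$$Q_u(\omega)=\|f_\omega\|^2-2\langle f_\omega,u\rangle+\frac\epsilon2\|\omega-\omega_0\|^2 .$$

Up to a constant, $Q_u$ is the average of the regularised risks over the first $k/4$ signs. It is therefore convex.

Let $\omega_h$ attain the certified risk of $h$. Then $\|f_{\omega_h}-h\|\le1/4$, and the triangle inequality gives

$$Q_u(\omega_h)\le\Big(\|f_{\omega_h}-h\|+\frac12\Big)^2-\frac34+\frac\epsilon2\|\omega_h-\omega_0\|^2\le\frac1{16}+\frac14+\frac14-\frac34=-\frac3{16}.$$

Put $\bar\omega=\mathbf E\omega_h$ and $G=\mathbf E_x[u(x)\nabla f(x,\bar\omega)]$. The signs are independent, and the degree $j$ monomial is uniform among $\binom dj\ge\binom d{k/4}$ choices. Bessel's inequality gives $\mathbf E\|G\|^2\le L^2/\binom d{k/4}$.

Using the tangent of $Q_u$ at $\bar\omega$, together with $\mathbf Eu=0$ and $Q_0\ge0$,

$$-\frac3{16}\ge\mathbf E\,Q_u(\omega_h)\ge Q_0(\bar\omega)-2\,\mathbf E\langle G,\omega_h-\bar\omega\rangle\ge-2LD\binom d{k/4}^{-1/2}.$$

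Rearranging proves the claim. ∎
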